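# Equally Spaced Phases Give the Worst Order of Approximation in a Gaussian Net with Complex Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—The net with complex weights (CWN) is used in practice with weights of one common modulus. We ask how accurate it can be when the phases must be taken from a set of $q$ values. Consider $d\ge3$ inputs, Gaussian activation, any number of nodes, unrestricted external coefficients, and targets from a Sobolev ball of smoothness $r$. We prove that, up to constants independent of the phases and of $q$, the worst-case error for every set of $q$ phases lies between $q^{-rd/(d-2)}$ and $q^{-r(d-1)/(d-2)}$. Equally spaced phases give the larger order. Almost all sets, and some explicit ones, give the smaller order, which no $q$ complex weight values can improve. For large $q$, even the worst $q$ phases outperform every one-hidden-layer perceptron with $q$ real weight values.

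**Index Terms**—Approximation order, complex weights, lines on hypersurfaces, phase quantization, ridge functions.

## I. INTRODUCTION

A net with one hidden layer approximates a multivariate function by a sum of basis functions, each depending on a simple internal representation of the input. Igel'nik, Tabib-Azar, and LeClair [1] took this representation to be the modulus of a complex linear form. Their working model on the cube $I^d=[0,1]^d$ is

$$\tilde f(x)=a_0+\sum_{n=1}^N a_n\,g\Big[w^2\Big|\sum_{j=1}^d e^{\mathrm i\theta_{nj}}(x_j-c_{nj})\Big|^2\Big] \tag{1}$$

where $a_n\in\mathbb R$, $c_n\in I^d$, and the modulus $w>0$ is common to all weights.

The model was proposed with physical devices in mind. A digitally controlled device offers only a finite set $\Theta\subset\mathbb R/2\pi\mathbb Z$ of phases, which we call an *alphabet*. For $d\ge3$ this leaves an error that no number of nodes can remove. How large is it, and where should $q=|\Theta|$ phases be placed?

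Fix $d\ge3$, $w>0$, $g(t)=e^{-t}$, an integer $r\ge1$, and $1\le p\le\infty$. Define the *error floor*

$$E(\Theta)=\sup_{\|f\|_{W_p^r(I^d)}\le1}\ \inf_{\tilde f}\ \|f-\tilde f\|_{L_p(I^d)} \tag{2}$$

where the infimum is over all nets (1), of any size, with all $\theta_{nj}\in\Theta$. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $d,r,p$. We prove that **every** alphabet of $q$ phases satisfies

$$q^{-rd/(d-2)}\ \lesssim\ E(\Theta)\ \lesssim\ q^{-r(d-1)/(d-2)}. \tag{3}$$

Both ends are attained: the upper by equally spaced phases, and the lower by almost every alphabet. For $d=3,4$ we find the order of $E(\Theta)$ for each alphabet. One-hidden-layer perceptrons with $q$ real weight values have a floor $\gtrsim q^{-rd/(d-1)}$, which for large $q$ exceeds the whole range (3).

Section II treats three inputs, where the effect can be seen by counting planes. Section III proves (3). Section IV gives the extreme alphabets and the comparison with other weights, and Section V concludes. The geometric theorem behind the upper bound is proved in the Appendix.

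The link between ridge approximation and polynomials vanishing on the available directions is due to Vostrecov and Kreines [2] and Lin and Pinkus [3]. Maiorov [4] found the order $n^{-r/(d-1)}$ for $n$ freely chosen directions. The closest result is that of Geuchen, Salanevich, Schavemaker, and Voigtlaender [5], who found the order $n^{-r/(d-\ell)}$ for $n$ freely chosen $\ell$-dimensional subspaces. Our lower bounds on errors are applications of their theorem. Their upper bound does not apply to (2), because here all the planes are prescribed by just $q$ numbers, which may be chosen adversarially. Quantized phases and quantized complex weights have been studied in simulations of optical nets [6], [7].

The Appendix borrows two ideas. One is the Cayley–Salmon method of detecting lines on a surface by their order of contact; see [8], [9] for higher dimensions. The other is the control of contact by intersection multiplicity, as in the estimates of Nesterenko and Binyamini [10]. The step specific to the CWN is an inequality for Newton polytopes (Lemma 3). The digit construction in Example 2 is due to Alon, Bukh, and Sudakov [11].

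## II. THE THREE-INPUT PROBLEM

A node with phase vector $\theta\in\Theta^d$ depends only on the projection of $x$ onto

$$\Pi_\theta=\operatorname{span}\{(\cos\theta_j)_j,\ (\sin\theta_j)_j\}\subset\mathbb R^d.$$

This is a plane unless all phases agree modulo $\pi$. It is unchanged when all phases are shifted by the same angle. Let $s(\Theta)$ be the least degree of a nonzero form (homogeneous polynomial) vanishing on every $\Pi_\theta$, $\theta\in\Theta^d$. Lemma 1 below shows that the net approximates all polynomials of degree less than $s(\Theta)$ arbitrarily well. Write $\Theta_q=\{2\pi k/q:0\le k<q\}$.

*Proposition 1:* Let $d=3$ and $q\ge3$. Then

$$s(\Theta_q)=\begin{cases}\frac12(q-1)(q-2)+3,& q\text{ odd},\\[2pt] \frac12(q-2)(q-4)+6,& q\text{ even},\end{cases}$$

while $s(\Theta)=q(q-1)(q-2)+3$ for almost every alphabet of $q$ phases.

*Proof:* If exactly two phases agree modulo $\pi$, then $\Pi_\theta$ is a plane $\xi_i=\pm\xi_k$. Six such planes occur when $\Theta$ contains two opposite phases, and three otherwise. They contain all one-dimensional $\Pi_\theta$. A form vanishing on a plane in $\mathbb R^3$ is divisible by its equation, so $s(\Theta)$ is the number of distinct planes.

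Suppose the three phases are distinct modulo $\pi$. A normal $(n_1,n_2,n_3)$ to $\Pi_\theta$ satisfies $\sum n_je^{\mathrm i\theta_j}=0$. The summands form a nondegenerate triangle with sides $|n_j|$. Hence the plane determines $\theta$ up to a common shift and a change of sign.

Up to shifts, $\Theta_q$ has $(q-1)(q-2)$ such triples for odd $q$ and $(q-2)(q-4)$ for even $q$. The change of sign pairs them off. For almost every alphabet, no two of the $q(q-1)(q-2)$ triples are related by these operations. ∎

Table I gives some values. Its real column is the least $s$ with $\binom{s+2}{2}>q^3$; some nonzero form of that degree vanishes on any $q^3$ real weight vectors.

**TABLE I. Least degree of a form vanishing on the available directions, $d=3$**

| $q$ | Any real values | Equally spaced phases | Almost any phases |
|---|---|---|---|
| 16 | ≤ 90 | 90 | 3 363 |
| 64 | ≤ 723 | 1 866 | 249 987 |
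| 256 | ≤ 5 792 | 32 010 | 16 581 123 |

For $d\ge4$ counting planes is not enough, since even a quadric can contain infinitely many of them.

## III. THE ERROR FLOOR OF AN ARBITRARY ALPHABET

### A. Reduction to a Degree

The following is the duality argument of [2], [3], adapted to (1).

*Lemma 1:* Every polynomial of degree less than $s(\Theta)$ is a uniform limit on $I^d$ of nets (1) with phases in $\Theta$. Consequently $E(\Theta)\lesssim s(\Theta)^{-r}$.

*Proof:* Let a signed measure $\nu$ on $I^d$ annihilate all these nets. Integrate a node against $\nu$ in both $x$ and $c$. The Gaussian on $\mathbb R^2$ is the Fourier transform of a positive function $\gamma$, so

$$\int_{\mathbb R^2}|\hat\nu(\lambda_1\cos\theta+\lambda_2\sin\theta)|^2\gamma(\lambda)\,d\lambda=0.$$

Thus $\hat\nu$ vanishes on every $\Pi_\theta$. By Taylor expansion, so does each form $\xi\mapsto\int(\xi\cdot x)^k\,d\nu(x)$. For $k<s(\Theta)$ this form must be zero, so $\nu$ annihilates all polynomials of degree less than $s(\Theta)$. The Hahn–Banach theorem gives the first assertion.

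The second follows from Jackson's theorem: polynomials of degree less than $s$ approximate the unit ball of $W_p^r$ within $O(s^{-r})$ in $L_p$ (see [5, Proposition 2.5]). ∎

For the opposite direction we use the following result. It is stated in [5] for a ball and passes to $I^d$ by rescaling and Sobolev extension.

*Theorem A ([5, Theorem 1.1]):* Let $1\le\ell<d$ and $n\ge1$. There is an $f$ in the unit ball of $W_p^r$ whose $L_p$ distance from every sum $\sum_{k=1}^n\varrho_k(T_kx)$, with $T_k\in\mathbb R^{\ell\times d}$ and integrable summands, is $\gtrsim n^{-r/(d-\ell)}$.

### B. Estimate of the Degree

Let $M_k$ be the number of classes of $\Theta^k$ under common shifts, and put $M=M_d$. Then $M_1=1$ and $M_2=|\Theta-\Theta|$. Extending one representative of each class of $\Theta^k$ in all possible ways gives distinct classes of $\Theta^d$. Therefore

$$q^{d-k}M_k\le M\le \min\{q^d,\ M_2^{\,d-1}\}. \tag{4}$$

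*Proposition 2:* For every alphabet,

$$s(\Theta)\gtrsim\min\{M^{1/(d-2)},\ q^{(d-2)/(d-3)}\}\ge q^{(d-1)/(d-2)} \tag{5}$$

where the second entry of the minimum is omitted for $d=3$.

*Proof:* Let $P\neq0$ be a form of degree $s=s(\Theta)$ vanishing on all $\Pi_\theta$. It also vanishes on their complex spans. Hence the theorem of the Appendix applies to

$$S=\{(e^{\mathrm i(\theta_k-\theta_1)})_{k=1}^d:\theta\in\Theta^d\}$$

with $|S|=M$ and $\mu_j=M_{j+1}$. By (4), for some $C=C(d)$,

$$M\le Cs^{d-2}+\frac{CM}{q}\max\{1,s/q\}^{d-3}.$$

If the first term is at least $M/2$, then $s\gtrsim M^{1/(d-2)}$. Otherwise $\max\{1,s/q\}^{d-3}\ge q/(2C)$. For $q>2C$ this forces $d\ge4$ and $s\gtrsim q^{(d-2)/(d-3)}$. For $q\le2C$ it suffices that $s\ge1$. The last inequality in (5) follows from $M\ge q^{d-1}$. ∎

### C. The Main Result

*Theorem 1:* Let $d\ge3$. For every alphabet $\Theta$ of $q$ phases, the floor (2) satisfies

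$$M^{-r/(d-2)}\ \lesssim\ E(\Theta)\ \lesssim\ M^{-r/(d-2)}+q^{-r(d-2)/(d-3)} \tag{6}$$

with the last term omitted for $d=3$. In particular, (3) holds. For $d=3,4$, every alphabet has $E(\Theta)\asymp M^{-r/(d-2)}$.

*Proof:* Lemma 1 and Proposition 2 give the upper bound. Grouping nodes by the class of their phase vector writes any net as a sum of $M$ continuous functions, each of two linear forms. Theorem A with $\ell=2$ gives the lower bound. The remaining assertions follow from $q^{d-1}\le M\le q^d$. ∎

## IV. MATHEMATICAL EXAMPLES

*Example 1—The Worst Alphabets:* For $\Theta_q$ we have $M=q^{d-1}$, so

$$E(\Theta_q)\asymp q^{-r(d-1)/(d-2)}.$$

More generally, (4) gives $q^{d-2}|\Theta-\Theta|\le M\le|\Theta-\Theta|^{d-1}$. By (6), a sequence of alphabets with $q\to\infty$ has this worst order if and only if $|\Theta-\Theta|=O(q)$.

*Example 2—An Optimal Alphabet:* Let $q\ge d$, $m=\lfloor(q/d)^{1/(d-1)}\rfloor$, and $Q=m^d$. Following [11, proof of Theorem 2.1], take the phases $2\pi k/Q$, $0\le k<Q$, for which at least one of the $d$ base-$m$ digits of $k$ is zero. There are at most $dm^{d-1}\le q$ of them. Add arbitrary phases to obtain an alphabet $\Theta^*$ of size $q$.

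Given residues $k_1,\dots,k_d$ modulo $Q$, choose the digits of a residue $t$, starting with the lowest, so that the $j$th digit of $k_j+t$ is zero. Later choices do not disturb earlier ones. Thus every vector of $\Theta_Q^d$ has a shift in $(\Theta^*)^d$, and $\Theta^*$ supplies all the planes of $\Theta_Q$. By Proposition 2,

$$s(\Theta^*)\ge s(\Theta_Q)\gtrsim Q^{(d-1)/(d-2)}\gtrsim q^{d/(d-2)}.$$

Lemma 1 and (3) give $E(\Theta^*)\asymp q^{-rd/(d-2)}$.

*Example 3—Almost Every Alphabet Is Optimal:* Write the weights of an alphabet as $u_k=e^{\mathrm i\vartheta_k}$, $1\le k\le q$. Consider the linear map that sends a form $P$ of degree $s(\Theta^*)-1$ to the Laurent polynomials

$$t\mapsto P\big((tz_j-t^{-1}z_j^{-1})_j\big),\qquad z\in\{u_1,\dots,u_q\}^d.$$

It is injective exactly when $s(\Theta)\ge s(\Theta^*)$. Its matrix entries are Laurent polynomials in $u_1,\dots,u_q$ with integer coefficients. Some maximal minor is nonzero at $\Theta^*$. That minor is therefore nonzero almost everywhere, and also whenever the $u_k$ are algebraically independent.

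All such alphabets have $E(\Theta)\asymp q^{-rd/(d-2)}$. By the Lindemann–Weierstrass theorem, the square roots of the first $q$ primes are one example, for every $d\ge3$ at once.

*Example 4—Other Weight Values:* Let the weights $u_j$ come from any $q$ complex numbers, and let each node be an arbitrary continuous function of $\sum u_jx_j$. Theorem A with $\ell=2$ and $n=q^d$ gives a floor $\gtrsim q^{-rd/(d-2)}$. Freedom in the moduli therefore cannot improve the order of Examples 2 and 3.

If the $q$ values are real, the case $\ell=1$ gives a floor $\gtrsim q^{-rd/(d-1)}$, whatever the continuous activations, biases, and node scales. By (3), this exceeds the floor of every alphabet of $q$ phases by a factor $\gtrsim q^{r/((d-1)(d-2))}$.

## V. CONCLUSION AND FUTURE WORK

For the Gaussian CWN with $d\ge3$ inputs, the placement of $q$ phases changes the exponent of the error floor. The extreme exponents are $r(d-1)/(d-2)$ and $rd/(d-2)$. Equal spacing loses because each plane is repeated under $q$ common shifts, and Theorem 1 shows that no alphabet loses more, up to a constant.

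Two questions remain open here. For $d\ge5$ we do not know whether the last term of (6) can always be dropped. Also, (2) puts no bound on the external coefficients. With bounded coefficients or noisy phases the separation of the phases should matter, and our results do not rank alphabets in that setting.

## APPENDIX
## PLANES OF THE CWN ON A HYPERSURFACE

All varieties are complex, and constants depend only on $d$. For $z\in(\mathbb C^*)^d$ put $\xi_i=z_i-z_i^{-1}$. The map $z\mapsto\xi(z)$ is finite and onto $\mathbb C^d$. Fix a nonzero form $P$ of degree $s\ge1$ and define

$$Z=\{z\in(\mathbb C^*)^d: P(\xi(tz))=0\text{ for all }t\in\mathbb C^*\}.$$

If $P$ vanishes on $\Pi_\theta$, then $(e^{\mathrm i\theta_j})_j\in Z$. The set $Z$ is a proper subvariety. It is invariant under the connected group of scalings $z\mapsto tz$, and so is each of its components. We show that, away from the hyperplanes $z_i=\pm z_k$, these components have total degree one power of $s$ below the Bézout bound.

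On $Y=\{z\in(\mathbb C^*)^d:\xi_1\ne0\}$ define

$$y_i=\xi_i/\xi_1,\qquad v_i=z_1/z_i-z_i/z_1,\qquad 2\le i\le d.$$

Embed $Y$ in $\mathbb P^{d-1}\times\mathbb P^{2d-1}$ by the affine coordinates $(y;v,z)$. Let $H,L$ be the hyperplane classes of the two factors. For irreducible $W\subset Y$ of dimension $m$ put

$$A(W)=H^m\cdot\overline W,\qquad B(W)=(H+L)^m\cdot\overline W.$$

Then $A(Y)=0$ because $H^d=0$, and $b=B(Y)$ depends only on $d$.

We use Bézout's inequality in the following form [12, Ch. 12]. On an $m$-dimensional projective variety, the number of isolated common zeros of sections of $m$ globally generated line bundles, counted with multiplicity, is at most the intersection number of the bundles.

*Lemma 2:* The components $W$ of $Z\cap Y$ of codimension $c\ge1$ satisfy

$$\sum_W A(W)\le\binom c2 b\,s^{c-1}.$$

*Proof:* The vector field $D=\frac12\xi_1^2\sum_i z_i\,\partial/\partial z_i$ has no zeros on $Y$ and is tangent to the scaling orbits. Direct calculation gives $Dy_i=v_i$ and $Dv_i=0$. Hence $P_k=D^k[P(1,y)]$ has degree at most $s$ in $y$ and at most $k$ in $v$, and $P_k=0$ for $k>s$.

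Let $V_k\subset Y$ be the common zero set of $P_0,\dots,P_k$, with $V_{-1}=Y$. Then $V_s=Z\cap Y$. Let $\mathcal W_c$ be the finite set of varieties of codimension $c$ that are irreducible components of some $V_k$. For $W\in\mathcal W_c$ define:

- $\beta(W)$, the first $k$ for which $W$ is a component of $V_k$;
- $\kappa(W)$, the first $k$ for which $P_k\not\equiv0$ on $W$, or $\infty$ if there is none.

Put

$$A_c=\sum_{W\in\mathcal W_c}A(W),\qquad B_c=\sum_{W\in\mathcal W_c,\ \kappa(W)<\infty}\kappa(W)B(W).$$

Since $\kappa(Y)=0$, we have $A_0=B_0=0$.

For $c\ge1$, a variety $W\in\mathcal W_c$ with $\beta(W)=k$ lies strictly inside a component $W'$ of $V_{k-1}$. Necessarily $\kappa(W')=k$, and $W$ is a component of $W'\cap\{P_k=0\}$. So $W'\in\mathcal W_{c-1}$. The polynomial $P_k$ is a section of $sH+kL$ with $k\le s$. Hence the varieties $W$ arising from one $W'$ satisfy

$$\sum A(W)\le sA(W')+kB(W'),\qquad \sum B(W)\le sB(W').$$

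Summing over $W'$ gives

$$A_c\le sA_{c-1}+B_{c-1},\qquad \sum_{W\in\mathcal W_c}\beta(W)B(W)\le sB_{c-1}. \tag{A1}$$

We claim that

$$\sum_{W\in\mathcal W_c,\ \kappa(W)<\infty}(\kappa(W)-\beta(W))B(W)\le b\,s^c. \tag{A2}$$

Cut $Y$ by $d-c$ general sections of $H+L$ to obtain a smooth $c$-dimensional variety $\Lambda$. It meets each $W$ in (A2) transversally in $B(W)$ points, which we call *marked*. By generality, marked points are all distinct. A marked point $z\in W$ is smooth on $W$, is isolated in $V_{\beta}\cap\Lambda$, and has $P_{\kappa}(z)\ne0$, where $\beta=\beta(W)$ and $\kappa=\kappa(W)$.

Since $P_{\kappa-1}$ vanishes on $W$ and $DP_{\kappa-1}(z)\ne0$, the field $D$ is not tangent to $W$ at $z$. Move $W$ by the flow of $D$ for small complex time $\tau$. The resulting manifold meets $\Lambda$ near $z$ in a smooth curve with parameter $\tau$. On this curve $P_k=O(\tau^{\kappa-\beta})$ for all $k\le\beta$, because $D^lP_k$ vanishes on $W$ for $k+l<\kappa$. So if $z$ is an isolated zero on $\Lambda$ of $c$ linear combinations of $P_0,\dots,P_\beta$, its local algebra maps onto $\mathbb C[\tau]/(\tau^{\kappa-\beta})$. Its multiplicity is then at least $\kappa-\beta$.

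To add these multiplicities over different $\beta$, consider the maps

$$\Phi_k=t_0P_0+\dots+t_kP_k:\Lambda\to\mathbb C^c,\qquad t_l\in\mathbb C^c.$$

For general $t_0,\dots,t_k$, the map $\Phi_k$ has finitely many zeros outside $V_k$. Thus every marked point with $\beta=k$ is an isolated zero of $\Phi_k$.

Fix disjoint neighborhoods of the marked points and choose $t_0,\dots,t_s$ successively. After choosing $t_k$, enclose each marked point with $\beta=k$ in a ball inside its neighborhood, with no zero of $\Phi_k$ on the boundary. Choose all later $t_l$ so small that, by Rouché's theorem, the number of zeros in these balls is preserved. Smallness is compatible with generality: take all coordinates algebraically independent over a countable field of definition.

The final map $\Phi_s$ has at least as many isolated zeros, with multiplicity, as the left side of (A2). Its $c$ components are sections of $s(H+L)$, so Bézout's inequality proves (A2).

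By (A1) and (A2), $B_c\le sB_{c-1}+bs^c$, whence $B_c\le c\,b\,s^c$. The first inequality in (A1) now gives $A_c\le\binom c2b\,s^{c-1}$ by induction. ∎

The number $A(W)$ can be zero, so it does not by itself bound the degree of $W$. The next two lemmas supply such a bound.

Let $G\ne0$ be a Laurent polynomial in $z_1,\dots,z_n$. Put $h(\lambda)=\max_\alpha\langle\alpha,\lambda\rangle$, where $\alpha$ runs over the exponents of $G$. The *width* of $G$ in $z_i$ is $h(e_i)+h(-e_i)$. The product

$$\prod_{\epsilon\in\{\pm1\}^n}G(\epsilon_1z_1^{\epsilon_1},\dots,\epsilon_nz_n^{\epsilon_n})=R(\xi) \tag{A3}$$

is invariant under each substitution $z_i\mapsto-1/z_i$, so it is a polynomial in $\xi$. Let $\Delta(G)\ge0$ be the difference between the highest and lowest total degrees of the monomials of $R$.

*Lemma 3:* Let $n\ge2$, and let $G$ be homogeneous of degree zero and not divisible by any $z_i\pm z_k$, $i\ne k$. Then every width of $G$ is at most $(n-1)2^{n-3}\Delta(G)$.

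*Proof:* Write $\Delta=\Delta(G)$, $\mathbf 1=(1,\dots,1)$, and $\epsilon\lambda$ for the coordinatewise product. For $\lambda$ with positive entries, the $\lambda$-leading term of $\xi^\alpha$ is $z^\alpha$. Comparing weighted degrees in (A3) gives

$$\max_{\alpha\in\operatorname{supp}R}\langle\alpha,\lambda\rangle=\sum_\epsilon h(\epsilon\lambda). \tag{A4}$$

By continuity this holds for all $\lambda\ge0$. The $\xi_i$ are local coordinates at $z=\mathbf 1$, so the order of $R$ at $0$ is the sum of the orders of $G$ at the points $\epsilon$. Therefore

$$\Delta=\sum_\epsilon h(\epsilon)-\sum_\epsilon\operatorname{ord}_\epsilon G\ \ge0. \tag{A5}$$

These two formulas hold for every nonzero Laurent polynomial.

Fix $i\ne k$ and the signs in the other $n-2$ positions. Let $\epsilon^{\pm\pm}$ denote the four ways of filling positions $i,k$, and put

$$\delta=h(\epsilon^{+-})+h(\epsilon^{-+})-h(\epsilon^{++})-h(\epsilon^{--}).$$

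*First, each $\delta\ge-\Delta$.* Every exponent of $R$ has total degree at least $\deg R-\Delta$. By (A4), for $\lambda\ge0$,

$$\sum_\epsilon\big[h(\epsilon\lambda)+h(\epsilon)-h(\epsilon\lambda+\epsilon)\big]\le\Delta.$$

Each bracket is nonnegative by subadditivity, so each is at most $\Delta$. Take $\epsilon=\epsilon^{++}$ and $\lambda=\epsilon^{--}+\mathbf 1$, for which $\epsilon\lambda=\lambda$. Since $G$ has degree zero, $h$ is unchanged by adding multiples of $\mathbf 1$. Hence

$$h(\epsilon^{++})+h(\epsilon^{--})-\Delta\le h(\epsilon^{++}+\epsilon^{--})=h(\epsilon^{+-}+\epsilon^{-+})\le h(\epsilon^{+-})+h(\epsilon^{-+}).$$

*Second, for fixed $i,k$ the $2^{n-2}$ values of $\delta$ have sum at most $\Delta$.* The restrictions of $G$ to $z_k=z_i$ and to $z_k=-z_i$ are nonzero. Restriction cannot decrease an order of vanishing. The support function of either restriction is at most $h$ evaluated with $\lambda_k=\lambda_i$. Applying the inequality in (A5) to both restrictions and adding, we obtain

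$$\sum_\epsilon\operatorname{ord}_\epsilon G\le2\sum_{\epsilon:\ \epsilon_i=\epsilon_k}h(\epsilon).$$

By (A5) for $G$,

$$\sum\delta=\sum_\epsilon h(\epsilon)-2\sum_{\epsilon:\ \epsilon_i=\epsilon_k}h(\epsilon)\le\Delta.$$

Together the two statements give $\delta\le2^{n-2}\Delta$ in every case.

Finally, consider the increment of $h(\epsilon)$ when $\epsilon_i$ changes from $-1$ to $1$. It equals $2h(e_i)$ when all other signs are negative, and $-2h(-e_i)$ when all are positive. Changing the other $n-1$ signs one at a time decreases it by one of the numbers $\delta$ at each step. Thus $2[h(e_i)+h(-e_i)]\le(n-1)2^{n-2}\Delta$. ∎

*Lemma 4:* Let $X\subset(\mathbb C^*)^d$ be an irreducible scaling-invariant variety of dimension $j+1\le d-1$, contained in no hyperplane $z_i=\pm z_k$, $i\neq k$. Then $F=X\cap\{z_1=1\}$ satisfies $\deg F\lesssim A(X\cap Y)$.

*Proof:* Since $X\cong F\times\mathbb C^*$, the variety $F$ is irreducible of dimension $j$. For $J\subset\{2,\dots,d\}$ with $|J|=j$, let $m_J$ be the degree of the projection of $F$ onto the coordinates $J$, with $m_J=0$ if it is not dominant. Bézout's inequality in $(\mathbb P^1)^{d-1}$ gives $\deg F\le j!\sum_Jm_J$. It remains to bound each positive $m_J$.

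Choose $l\notin J\cup\{1\}$ and put $K=J\cup\{1,l\}$. The projection onto the coordinates $K$ maps $X$, with some finite degree $m$, onto a dense subset of an irreducible scaling-invariant hypersurface $\{G=0\}$. We take $G$ irreducible and homogeneous of degree zero. It satisfies the hypotheses of Lemma 3. Since $m_J$ is $m$ times the width of $G$ in $z_l$, we have $m_J\lesssim m\Delta(G)$.

The polynomial $R$ in (A3) is the norm of $G$ under the finite map $\xi$. By [12, Proposition 1.4], $R$ is a constant multiple of $R_0^{m'}$, where $R_0$ is the irreducible equation of the image of $\{G=0\}$ and $m'$ is the degree of the map onto that image.

A general line through the origin of $\mathbb C^K$ meets $\{R_0=0\}$, away from the origin, in $\deg R_0-\operatorname{ord}_0R_0=\Delta(G)/m'$ distinct points. These points avoid any prescribed proper subvariety of $\{R_0=0\}$. Consequently the $j+1$ equations $y_i=\mathrm{const}$, $i\in K\setminus\{1\}$, with general constants, have exactly $m\Delta(G)$ solutions on $X\cap Y$. They are sections of $H$, so $m\Delta(G)\le A(X\cap Y)$. ∎

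We can now count the points of $Z$ in any finite set.

*Theorem 2:* Let $S\subset Z\cap\{z_1=1\}$ be finite. Suppose that every projection of $S$ onto $j$ of the coordinates $z_2,\dots,z_d$ has at most $\mu_j$ points, with $\mu_0=1$. Then

$$|S|\lesssim\sum_{j=0}^{d-2}s^{d-2-j}\mu_j.$$

*Proof:* A point with $z_k=\pm z_i$, $i<k$, is determined by the sign and by its $d-2$ coordinates other than $z_1,z_k$. So $S$ has at most $d(d-1)\mu_{d-2}$ such points.

Every other point lies on a component $X$ of $Z$ to which Lemma 4 applies. By Lemmas 2 and 4, with $c=d-1-j$, the corresponding varieties $F$ of dimension $j$ have total degree $\lesssim s^{d-2-j}$. It suffices to show that $|F\cap S|\le d^j\mu_j\deg F$.

This is the usual Schwartz–Zippel argument. Given $z\in F\cap S$, choose a coordinate that is nonconstant on $F$, set it equal to its value at $z$, and pass to a component containing $z$. After $j$ such steps we reach $\{z\}$. There are at most $d^j$ possible sequences of coordinates, and at most $\mu_j$ sequences of values for each. With both sequences fixed, the total degree of the varieties reached does not increase at any step, so at most $\deg F$ points are reached. ∎
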